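\documentclass{elsarticle}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{property}{Property}[section]
\newtheorem{prule}{Rule}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rad}{rad}
\newcommand{\sliced}{\mathit{sliced}}
\newcommand{\bconn}{\mathit{box\_conn}}
\newcommand{\bnear}{\mathit{box\_near}}
\newcommand{\crank}{\mathit{const\_rank}}

\begin{document}

\begin{frontmatter}
\title{Levelwise construction of a single cylindrical cell containing a prescribed sign-invariant box}
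\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Solvers for \emph{non-linear real arithmetic} use \emph{single cell construction} to extend a sample point to a cylindrical cell on which given polynomials keep their signs. The cell should be large, so that the search advances quickly. At the same time, a fixed set of polynomials should give rise to only finitely many cells, so that the search terminates. The levelwise construction of Nalbach et al.\ meets the second demand. However, it may fail, and it may return a cell with empty interior for a sample far from every zero of the input.

We give a levelwise construction that never fails and has finitely many possible outputs for each set of polynomials. Its output contains any prescribed open, axis-parallel, sign-invariant box around the sample. If no polynomial vanishes at the sample, the cell contains by default the largest sign-invariant open cube centred there. For an arbitrary sample, the cell is a neighbourhood of the sample among the points with the same signs, whenever any cylindrical cell is.

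There are two costs. The cell bounds are continuous but only piecewise root functions, and may be infinite on part of their domain. We show that both features are unavoidable. Our bound on the running time and on the number of outputs is $H^{2^{O(n^3)}}$ for input size $H$ and $n$ variables, which is weaker than the classical bound for cylindrical algebraic decomposition. As a consequence, every open semi-algebraic set $U$ has a finite cover by open cylindrical cells in $U$ such that each open axis-parallel box in $U$ lies in a single cell.
\end{abstract}

\begin{keyword}
Cylindrical algebraic decomposition \sep Single cell construction \sep Non-linear real arithmetic \sep Coverings by open cells
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

This paper shows that a single cell construction can give an optimal guarantee on the radius of its cell around the sample while drawing all its outputs from a finite family. We first describe the context, then the contributions, and then the layout of the paper.

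\subsection{Non-linear real arithmetic and single cells}

A \emph{cylindrical algebraic decomposition (CAD)} \cite{collins} splits $\R^n$ into finitely many cells on which a finite set $P$ of polynomials is sign-invariant. The NLSAT algorithm \cite{nlsat} avoids building all of them. When a sample $s$ leads to a conflict, it builds one sign-invariant cylindrical cell around $s$ and removes that cell from the search space.

Two demands on this step compete. The cell should be large. The construction should also have \emph{finite range}: for fixed $P$, only finitely many cells should occur as $s$ varies. This is the property behind the finite basis condition used to prove that NLSAT terminates. Each demand is easy to meet alone. Returning the largest sign-invariant cube around $s$ gives a large cell, but infinite range. Returning the cell of a fixed CAD gives finite range, but that cell may be a single point far from the zeros of $P$.

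The levelwise construction of Nalbach, \'Abrah\'am, Specht, Brown, Davenport and England \cite{levelwise} keeps finite range and uses heuristics to enlarge the cell. Their main theorem \cite[Theorem~5.1]{levelwise} says that the output is either a sign-invariant cell containing $s$ or \textit{FAIL}. It makes no statement about the size of the cell.

\subsection{First contribution: Cells of optimal radius}

We prove that both demands can be met together (Theorem~\ref{thm:main}). Our construction has finite range and never fails. It accepts any open, axis-parallel, sign-invariant box $B$ around $s$, of any shape, and returns a cell containing all of $B$. If no box is given and no polynomial vanishes at $s$, the cell contains every point that is closer to $s$, in the maximum norm, than the nearest zero of a polynomial in $P$. No sign-invariant set contains a larger cube centred at $s$.

For a sample on a variety, the guarantee is relative to the set of points with the same signs as $s$. If any cylindrical cell is a neighbourhood of $s$ in that set, then so is ours.

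The improvement concerns the quality of the cell and not the running time. Our time bound is polynomial for fixed $n$, but its exponent is $2^{O(n^3)}$, against $2^{O(n)}$ for CAD. Our cell need not contain the cell of \cite{levelwise}, and need not be maximal under inclusion. We have not implemented the method.

\subsection{Second contribution: The limits of the guarantee}

Our cell bounds are continuous functions which are given piecewise by roots of polynomials and may be infinite on part of their domain. This extends the data structure of \cite{levelwise}. We show that the extension is necessary: with analytic bounds and finite range, one cannot even ensure an open cell at every sample off the zeros of $P$.

We also examine what can replace the box. In a bounded open set, finitely many cells still suffice for all polytopes whose facet directions come from a fixed finite set. They do not suffice in general for arbitrary line segments, nor for all boxes through the sample at once.

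\subsection{Plan of the paper}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:single} reviews earlier work and explains the idea on an example. Section~\ref{sec:system} states three proof rules and derives from them the treatment of sectors and sections. Section~\ref{sec:levelwise} contains the algorithm and the main theorem. Section~\ref{sec:obs} discusses its limits, and Section~\ref{sec:concl} lists open questions. The rules are proved sound in \ref{sec:app}.

\section{Preliminaries}\label{sec:prelim}

We write $[i..j]=\{i,\ldots,j\}$, and $\R^0$ is a single point. For $J\subseteq[1..n]$, the map $\pi_J$ sends $x\in\R^n$ to the tuple $x_J$ of its coordinates in $J$. The norm $\|\cdot\|$ is the maximum norm.

\subsection{Boxes and sign sets}

A \emph{box} is a product of intervals, which may be open, closed, half-open, unbounded or single points. An \emph{open box} is a product of non-empty open intervals. For a box $B$ we put $B_J=\pi_J(B)$. The \emph{radius} of $X\subseteq\R^n$ at $s\in X$ is
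\[
\rad_s(X)=\sup\{\rho\ge0\mid \|x-s\|<\rho\text{ implies }x\in X\}.
\]
For finite $P\subseteq\Q[x_1,\ldots,x_n]$, the \emph{sign set} of $s$ is
\[
S_P(s)=\{x\in\R^n\mid \sgn p(x)=\sgn p(s)\text{ for all }p\in P\}.
\]
Thus $P$ is sign-invariant on a set $R\ni s$ exactly when $R\subseteq S_P(s)$. If no $p\in P$ vanishes at $s$, then $\rad_s(S_P(s))$ is the distance from $s$ to the union of the zero sets of the $p\in P$.

The sets handled by our algorithms are semi-algebraic and defined over $\Q$. Boxes in proofs may have arbitrary real endpoints. We use the standard facts that a semi-algebraic set $X$ has finitely many connected components, and that $\dim(\overline X\setminus X)<\dim X$ if $X\ne\emptyset$ \cite[Chapter~2]{bcr}.

\subsection{Cylindrical cells}

For functions $l,u$ on a set $X$, let $X\times(l,u)=\{(r,y)\mid r\in X,\ l(r)<y<u(r)\}$.

\begin{definition}[Cylindrical cell]
The set $\R^0$ is a cylindrical cell. A \emph{cylindrical cell} in $\R^i$ is built over a cylindrical cell $R'\subseteq\R^{i-1}$, its \emph{base}, in one of two ways.
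\begin{itemize}
\item A \emph{section} is the graph of a continuous semi-algebraic function $R'\to\R$.
\item A \emph{sector} is a set $R'\times(l,u)$, where $l,u:R'\to[-\infty,\infty]$ are continuous and semi-algebraic, and $l<u$.
\end{itemize}
The functions used at the levels $1,\ldots,i$ are the \emph{bounds} of the cell. Its \emph{type} is the set of levels at which a sector is taken. A cell is \emph{smooth} if, level by level, each bound is analytic or identically infinite.
\end{definition}

From now on ``cell'' means cylindrical cell. The following facts are immediate by induction on the level.
\begin{itemize}
\item A cell is connected. A cell in $\R^n$ is open if its type is $[1..n]$, and has empty interior otherwise.
\item The projection to the first $j$ coordinates is an open map from a cell onto a cell, and its fibres are connected.
\item A smooth cell is an analytic submanifold, on which each of these projections has constant rank.
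\item The cells of type $I$ are the graphs, over open cells in $\R^I$, of the continuous semi-algebraic \emph{triangular} maps. Here $\varphi=(\varphi_j)_{j\notin I}$ is called triangular if each $\varphi_j$ depends only on the $x_i$ with $i\in I$ and $i<j$.
\end{itemize}

A CAD adapted to the graph of a bound splits the base into finitely many parts. On each part the bound is infinite, or it is the $j$-th real root of a fixed polynomial for a fixed $j$. So a bound can be stored as a finite case distinction between $\pm\infty$ and indexed root expressions in the sense of \cite{levelwise}.

\subsection{Computing with CADs}

A formula, or a list of formulae or polynomials, has \emph{size} at most $H\ge2$ if $H$ bounds its bit length and its degrees. A real algebraic number is given by a polynomial and an isolating interval. A CAD is \emph{adapted} to a set if that set is a union of its cells. We use the following classical result \cite{collins}, \cite[Chapter~11]{bpr}.

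\begin{theorem}[Collins]\label{thm:collins}
Consider a list of prenex formulae of size at most $H$ in $v$ variables. In time $H^{2^{O(v)}}$ one can eliminate their quantifiers and compute, for any variable ordering, a CAD adapted to the sets they define, with a quantifier-free formula and an algebraic sample point for each cell.
\end{theorem}

The cells of Collins' CAD are smooth. Indeed, each section is a root of constant multiplicity $\mu$ of some polynomial over its base. It is then a simple root of the $(\mu-1)$-st derivative, and the implicit function theorem applies.

We call a computation a \emph{step} if it takes time $H^{2^{O(n)}}$ on data of size $H$. All our steps come from a fixed finite list of deterministic procedures, which apply Theorem~\ref{thm:collins} to formulae in $O(n)$ variables. Hence $k$ successive steps take time $H^{2^{O(nk)}}$, and their results obey the same size bound.

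\section{Single cell computation}\label{sec:single}

We treat a slightly more general problem than sign-invariance. Given a semi-algebraic set $S$ and a point $s\in S$, we seek a cell $R$ with $s\in R\subseteq S$. The problem of \cite{levelwise} is the case $S=S_P(s)$.

\subsection{Previous work on single cells and on coverings by cells}

Jovanovi\'c and de Moura \cite{nlsat} build single cells from Collins' projection. Their construction never fails, so completeness alone is not new. Brown and Ko\v sta \cite{brownkosta}, and then Nalbach et al.\ \cite{levelwise}, use smaller projections at the price of failing on some nullified polynomials. Projective delineability \cite{projdel} allows further leading coefficients to be omitted. We refer to \cite{thesis} for this line of work, and to \cite{newproj} for a recent strengthening of the underlying projection theory.

Promies et al.\ \cite{moreisless} insert constant and piecewise linear bounds to save resultant computations. They observe that this can destroy the finite basis property, and they restore termination by inserting such bounds only finitely often. To our knowledge, no earlier construction with finite range comes with a lower bound on the radius of its cell.

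The closest results on size come from tame geometry. Wilkie \cite{wilkie} proved that a bounded open set definable in an o-minimal expansion of a real closed field is a finite union of open cells; see also \cite{eep}. Parusi\'nski \cite{parusinski} proved that a relatively compact open subanalytic set $U$ has a finite cover by open subanalytic sets $U_j\subseteq U$, each homeomorphic to a ball, such that
\begin{equation}\label{eq:regular}
\operatorname{dist}(x,\R^n\setminus U)\le C\max_j\operatorname{dist}(x,\R^n\setminus U_j)\qquad\text{for all }x\in U
\end{equation}
for some constant $C$. Oudrane \cite{oudrane} extended this to o-minimal structures. These two proofs use several directions of projection, whereas a solver needs cells that are cylindrical in the given coordinates.

We borrow one idea from Basu, Gabrielov and Vorobjov \cite{semimonotone,monotone}: connectedness of the coordinate slices of a set controls its intersections with boxes. Rule~\ref{rule:conn} below is a version of this idea for a chain of sets.

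\subsection{Our approach to single cell computation}

\begin{example}
Let $P=\{x_1^2+x_2^2-1\}$ and $s=(1,5)$. The discriminant vanishes at $x_1=1$, so the algorithm of \cite{levelwise} returns the half-line $\{1\}\times(0,\infty)$. Yet $\rad_s(S_P(s))=4$.

Put $f(x_1)=\sqrt{\max(0,1-x_1^2)}$ and consider the four cells
\[
x_2>f(x_1),\qquad x_2<-f(x_1),\qquad x_1<-1,\qquad x_1>1.
\]
Every open box outside the closed unit disc lies in one of them. The first contains the cube of radius $4$ around $s$.
\end{example}

In the example, a box is classified by whether it passes over the disc and, if so, on which side. In general we cut the base space into finitely many \emph{pieces}. For each piece that a box passes over, we record the gap between the obstacles through which it passes. There are finitely many such records, and we place all boxes with the same record in one sector.

Two difficulties arise. First, a box may pass over the same piece in several places, through a different gap each time. Second, the union of the boxes with one record may have jumps that no continuous bound can follow. The next section shows how to choose pieces for which neither happens.

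\section{Proof system for boxes}\label{sec:system}

\subsection{Properties and rules}

All sets named in the following properties are non-empty semi-algebraic subsets of $\R^N$.

\begin{property}
Let $A'\subseteq A\subseteq\R^N$ and $M\subseteq\R^N$.
\begin{enumerate}
\item $\sliced(A',A)$ holds if for every $J\subseteq[1..N]$ there is a set $E_J$ with $A'\subseteq E_J\subseteq A$ which is a smooth cell for a variable ordering that begins with the variables in $J$.
\item $\bconn(A',A)$ holds if for every box $Q$, any two points of $A'\cap Q$ lie in the same connected component of $A\cap Q$.
\item $\crank(M)$ holds if $M$ is a connected analytic submanifold and, for every $J$, the rank of $\pi_J$ on the tangent space $T_xM$ does not depend on $x\in M$.
\item $\bnear(A',A)$ holds if for every $c\in A'$ and every open $O\ni c$ there is an open $O'\ni c$ such that each box meeting both $A'$ and $O'$ also meets $A\cap O$.
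\end{enumerate}
\end{property}

The first property can be enforced by computing CADs. The second removes the first difficulty above, and the fourth removes the second. In the fourth, the box may meet $A'$ far from $c$, and may meet $O'$ outside $A$.

We write rules as $\text{antecedents}\vdash\text{consequent}$. Their soundness is proved in \ref{sec:app}.

\begin{prule}\label{rule:conn}
$\sliced(A_1,A_0),\ \ldots,\ \sliced(A_{N+1},A_N)\ \vdash\ \bconn(A_{N+1},A_0)$.
\end{prule}

\begin{prule}\label{rule:rank}
$M$ is a smooth cell, $\ \sliced(M,A),\ \dim M=\dim A\ \vdash\ \crank(M)$.
\end{prule}

\begin{prule}\label{rule:near}
$\crank(M),\ \bconn(M',M),\ \sliced(M'',M')\ \vdash\ \bnear(M'',M)$.
\end{prule}

\subsection{Pieces}

\begin{lemma}\label{lem:pieces}
Let $\mathcal D$ be a finite semi-algebraic partition of $\R^N$. It has a finite semi-algebraic refinement, whose members we call \emph{pieces}, with the following property. For each piece $A\subseteq D\in\mathcal D$ there is a set $A^+$ with $A\subseteq A^+\subseteq D$ such that $\bconn(A^+,D)$ and $\bnear(A,A^+)$ hold. For $N\le n$, the pieces can be computed in $O(n)$ steps.
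\end{lemma}

\begin{proof}
One \emph{round} refines a partition as follows. For each $J$, compute an adapted CAD for an ordering that begins with $J$. Then compute one CAD adapted to all cells of these $2^N$ CADs. Each new cell $A'$ is smooth, and $\sliced(A',A)$ holds for the old set $A$ containing it. A round is one step.

Apply $3N+4$ rounds to $\mathcal D$. Each resulting piece $A$ ends a chain $D=A_0\supseteq A_1\supseteq\cdots\supseteq A_{3N+4}=A$. Put $A^+=A_{N+1}$. Rule~\ref{rule:conn} gives $\bconn(A^+,D)$.

The $N+2$ numbers $\dim A_{N+1}\ge\cdots\ge\dim A_{2N+2}$ lie in $[0..N]$. So $\dim A_k=\dim A_{k-1}$ for some $k\in[N+2..2N+2]$, and Rule~\ref{rule:rank} gives $\crank(A_k)$. Rule~\ref{rule:conn} gives $\bconn(A_{k+N+1},A_k)$, and Rule~\ref{rule:near} then gives $\bnear(A_{k+N+2},A_k)$. As $A\subseteq A_{k+N+2}$ and $A_k\subseteq A^+$, this implies $\bnear(A,A^+)$.
\end{proof}

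\subsection{Sectors}\label{sec:sectors}

We need a semi-algebraic form of Hahn's insertion theorem \cite{hahn}. A proof by an explicit formula is included in \ref{sec:app}.

\begin{lemma}\label{lem:insert}
Let $g,\beta:X\to[-1,1]$ be semi-algebraic functions on $X\subseteq\R^N$ with $g\le\beta$. Suppose that $g$ is upper semicontinuous and $\beta$ is lower semicontinuous. Then there is a continuous semi-algebraic $u$ on $X$ with $g\le u\le\beta$. For $N\le n$, it can be computed in one step.
\end{lemma}

Let $i\in[1..n]$ and let $U\subseteq(-1,1)^i$ be open and semi-algebraic. Take a CAD adapted to $U$, let $\mathcal D$ be the induced CAD of $\R^{i-1}$, and cut $\mathcal D$ into pieces by Lemma~\ref{lem:pieces}.

The fibres of $U$ are open and bounded. So over $r\in D\in\mathcal D$, the connected components of the fibre are intervals
\[
(\alpha_{D,k}(r),\beta_{D,k}(r)),\qquad k\in[1..m_D],
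\]
where $\alpha_{D,k}$ and $\beta_{D,k}$ are sections of the CAD and hence continuous on $D$. We call the $k$-th interval the $k$-th \emph{gap}.

Let $B=B'\times(a,b)\subseteq U$ be an open box. For $r\in D\cap B'$, the interval $(a,b)$ lies in exactly one gap. The index $k$ of that gap is determined by the open condition $\alpha_{D,k}(r)<(a+b)/2<\beta_{D,k}(r)$, so it is locally constant on $D\cap B'$. By $\bconn(A^+,D)$, it is constant on $A^+\cap B'$ for each piece $A\subseteq D$.

\begin{definition}[Signature]
The \emph{signature} of $B$ is the function $\sigma$ whose domain is the set of pieces that meet $B'$, and which sends such a piece $A$ to the gap index of $B$ on $A^+\cap B'$.
\end{definition}

For given $A$ and $k$, the statement ``$B\subseteq U$ and $\sigma(A)=k$'' is a first-order condition on the $2i$ endpoints of $B$. The signature is constant on each cell of a CAD of $\R^{2i}$ adapted to all these conditions. So one step lists all signatures that occur, each with a formula for the boxes having it.

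\begin{lemma}\label{lem:sector}
Let $\sigma$ be a signature that occurs. Let $\mathcal B$ be the set of open boxes in $U$ with signature $\sigma$, and let $U'\subseteq(-1,1)^{i-1}$ be the union of their bases $B'$. Then $U'$ is open and semi-algebraic, and there are continuous semi-algebraic functions $l,u:U'\to[-1,1]$ with $l<u$ such that
\[
B\subseteq U'\times(l,u)\subseteq U\qquad\text{for all }B\in\mathcal B.
\]
Given the CAD, the pieces and $\sigma$, one can compute $U'$, $l$ and $u$ in $O(1)$ steps.
\end{lemma}

\begin{proof}
The set $U'$ is a union of open sets, and it has a first-order definition. Let $r\in U'$ lie in the piece $A\subseteq D$. Then $A$ is in the domain of $\sigma$, and we define
\begin{align*}
\alpha(r)&=\alpha_{D,\sigma(A)}(r), & h(r)&=\inf\{a\mid B'\times(a,b)\in\mathcal B,\ r\in B'\},\\
\beta(r)&=\beta_{D,\sigma(A)}(r), & g(r)&=\sup\{b\mid B'\times(a,b)\in\mathcal B,\ r\in B'\}.
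\end{align*}
All boxes of $\mathcal B$ over $r$ pass through the gap $(\alpha(r),\beta(r))$. Hence $\alpha\le h<g\le\beta$.

\emph{The function $\beta$ is lower semicontinuous.} Let $c\in U'$. Choose $B'\times(a,b)\in\mathcal B$ with $c\in B'$, and choose $y_0\in(a,b)$. For any $y\in(y_0,\beta(c))$, the compact segment $\{c\}\times[y_0,y]$ lies in the open set $U$. So for $r$ near $c$ we have $\{r\}\times[y_0,y]\subseteq U$ and $r\in B'$. The gap $(\alpha(r),\beta(r))$ contains $y_0$, and therefore $\beta(r)>y$.

\emph{The upper semicontinuous envelope of $g$ is at most $\beta$.} This envelope is
\[
g^*(c)=\inf_{\varepsilon>0}\ \sup\{g(r)\mid r\in U',\ \|r-c\|<\varepsilon\}.
\]
Let $c\in U'$ lie in the piece $A\subseteq D$, put $k=\sigma(A)$, and let $\eta>0$. Choose an open $O\ni c$ with $\beta_{D,k}<\beta(c)+\eta$ on $D\cap O$. Take $O'$ from $\bnear(A,A^+)$.

Consider any $B'\times(a,b)\in\mathcal B$ such that $B'$ meets $O'$. Its signature is $\sigma$, so $B'$ also meets $A$. Hence $B'$ contains a point $z\in A^+\cap O$. The gap index of the box at $z$ is $k$, so
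\[
b\le\beta_{D,k}(z)<\beta(c)+\eta.
\]
Thus $g\le\beta(c)+\eta$ on $O'\cap U'$. Since $\eta$ was arbitrary, $g^*(c)\le\beta(c)$.

Lemma~\ref{lem:insert} now gives a continuous $u$ with $g\le g^*\le u\le\beta$. The mirror image of the argument gives a continuous $l$ with $\alpha\le l\le h$. The inequality $l<u$ and both inclusions follow. Each of $U'$, $\alpha$, $\beta$, $g$, $h$ and the envelopes is defined by a formula in $O(n)$ variables, which gives the bound on the number of steps.
\end{proof}

\subsection{Sections}

To handle samples on a variety we use boxes in which the set looks like a single cell.

\begin{definition}[Window]
Let $S\subseteq\R^n$ be semi-algebraic and $I\subseteq[1..n]$. An open box $B$ is a \emph{window of type $I$ for $S$} if $S\cap B$ is the graph of a continuous triangular map on $B_I$. We write $S^*$ for the set of points of $S$ that lie in no window for $S$.
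\end{definition}

The windows of type $[1..n]$ are the open boxes contained in $S$. Being a window of type $I$ is a first-order condition in $O(n)$ variables on the endpoints of $B$. So $S^*$ can be computed in one step.

\begin{lemma}\label{lem:exist}
Let $S\ne\emptyset$ be semi-algebraic.
\begin{enumerate}
\item[(a)] If a cell $R\subseteq S$ is a neighbourhood of $s$ in $S$, then $s$ lies in a window for $S$.
\item[(b)] $\dim S^*<\dim S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $R$ have type $I$, so that $R$ is the graph of a continuous triangular map $\varphi$ over the open set $\pi_I(R)$. Choose an open box $B\ni s$ with $S\cap B\subseteq R$. Shrink $B_I$ around $s_I$ until it lies in $\pi_I(R)$ and the graph of $\varphi$ over it lies in $B$. Then $B$ is a window.

(b) Take a CAD adapted to $S$. By (a), a point of $S^*$ lies in $\overline E\setminus E$ for some cell $E\subseteq S$ of this CAD. Each of these finitely many sets has dimension less than $\dim S$.
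\end{proof}

Now let $S\subseteq(-1,1)^n$, and consider only windows inside $(-1,1)^n$. Cut the partition $\{S,\R^n\setminus S\}$ into pieces by Lemma~\ref{lem:pieces}. The \emph{trace} of a window $B$ is the set of pieces that meet $S\cap B$. As for signatures, one step lists all traces that occur for each type.

\begin{lemma}\label{lem:section}
Let $\mathcal W\ne\emptyset$ be the set of all windows with a given type $I$ and a given trace. Let $T$ be the union of the pieces in the trace, and let $U=\bigcup_{B\in\mathcal W}B_I$. For every open cell $C\subseteq U$, the set $R=T\cap\pi_I^{-1}(C)$ is a cell contained in $S$. It contains $S\cap B$ for every $B\in\mathcal W$ with $B_I\subseteq C$.
\end{lemma}

\begin{proof}
Each piece in the trace meets $S$, so $T\subseteq S$. Let $B\in\mathcal W$ and consider the box $Q=\pi_I^{-1}(B_I)$. The set $S\cap B$ is open in $S\cap Q$. It is closed in $Q$, being the graph of a continuous map on $B_I$. So it is a union of connected components of $S\cap Q$.

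For a piece $A$ in the trace, $A\cap Q$ lies in one component of $S\cap Q$ and meets $S\cap B$. Hence $A\cap Q\subseteq S\cap B$. Since $S\cap B\subseteq T$, we obtain
\[
T\cap\pi_I^{-1}(B_I)=S\cap B.
\]
This proves the last claim. It also shows that $T\cap\pi_I^{-1}(U)$ is the graph of a semi-algebraic map $\varphi$ on $U$ which is continuous and triangular on each $B_I$.

Fix $j\notin I$ and project $C$ to its coordinates below $j$. The function $\varphi_j$ is locally constant on the fibres of this projection. These fibres are connected, so $\varphi_j$ is constant on each of them. Thus $\varphi$ is triangular on $C$, and its graph $R$ is a cell.
\end{proof}

\section{Levelwise construction of a single cell}\label{sec:levelwise}

\subsection{Algorithm to construct a single cell}

Algorithm~\ref{alg:cell} first chooses a window, unless one is supplied. It then moves the problem into $(-1,1)^n$ by applying $\tau(t)=t/(1+|t|)$ to each coordinate. The map $\tau$ extends to an increasing semi-algebraic homeomorphism $[-\infty,\infty]\to[-1,1]$. So $\tau$ and its inverse preserve boxes, windows, cells and types. Lemma~\ref{lem:section} takes care of all section levels at once. The sector levels are then processed from the top down by Algorithm~\ref{alg:sector}.

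\begin{algorithm}[ht]
\caption{$\texttt{box\_cell}(S,s,B)$}\label{alg:cell}
\DontPrintSemicolon
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{semi-algebraic $S\subseteq\R^n$, $s\in S$, and optionally a window $B\ni s$ for $S$}
\Output{a cell $R$ with $s\in R\subseteq S$}
\If{no window is supplied}{
  \eIf{$s$ is an interior point of $S$}{
    $B:=\{x\mid\|x-s\|<\rad_s(S)\}$\;
  }{
    \lWhile{$s\in S^*$}{$S:=S^*$}
    $B:=$ a window for $S$ that contains $s$\;
  }
}
$S:=\tau(S)$; $\ B:=\tau(B)$\;
compute the type $I$ and the trace of $B$, and from these the sets $T,U$ of Lemma~\ref{lem:section}\;
$m:=|I|$; $\ U_m:=U$; $\ B_m:=B_I$ \tcp*{number the coordinates in $I$ as $1,\ldots,m$}
\For{$i=m,\ldots,1$}{
  $(l_i,u_i,U_{i-1},B_{i-1}):=\texttt{construct\_sector}(i,U_i,B_i)$\;
}
$C_0:=\R^0$; $\ C_i:=C_{i-1}\times(l_i,u_i)$ for $i\in[1..m]$\;
\Return $\tau^{-1}\big(T\cap\pi_I^{-1}(C_m)\big)$\;
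\end{algorithm}

\begin{algorithm}[ht]
\caption{$\texttt{construct\_sector}(i,U,B)$}\label{alg:sector}
\DontPrintSemicolon
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{open semi-algebraic $U\subseteq(-1,1)^i$ and an open box $B=B'\times(a,b)\subseteq U$}
\Output{$(l,u,U',B')$ with $U'$ open, $l<u$ continuous on $U'$, and $B\subseteq U'\times(l,u)\subseteq U$}
compute a CAD adapted to $U$, and cut the induced CAD of $\R^{i-1}$ into pieces\;
$\sigma:=$ the signature of $B$\;
compute $U',l,u$ from $\sigma$ by Lemma~\ref{lem:sector}\;
\Return $(l,u,U',B')$\;
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $S\subseteq\R^n$ be given by a quantifier-free formula of size at most $H$. Let $s\in S$ be real algebraic, and let the optional window $B\ni s$ have real algebraic or infinite endpoints. Then Algorithm~\ref{alg:cell} always returns a cell $R$ with $s\in R\subseteq S$, and the following hold.
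\begin{enumerate}
\item[(i)] If $B$ is supplied, then $S\cap B\subseteq R$. In particular, if $B$ is an open box in $S$, then $R$ is open and contains $B$.
\item[(ii)] If no window is supplied, then $\rad_s(R)=\rad_s(S)$. This is the largest radius at $s$ of any subset of $S$.
\item[(iii)] If some cell in $S$ is a neighbourhood of $s$ in $S$, then so is $R$.
\item[(iv)] As $s$ and $B$ vary, at most $H^{2^{O(n^3)}}$ different cells are returned.
\item[(v)] If $s$ and $B$ also have size at most $H$, the running time is at most $H^{2^{O(n^3)}}$.
\end{enumerate}
For a set $P$ of polynomials of size at most $H$, taking $S=S_P(s)$ gives a cell on which $P$ is sign-invariant. The bound in (iv) then holds for all samples $s$ together.
\end{theorem}

\begin{proof}
The while loop keeps $s$ in $S$. By Lemma~\ref{lem:exist}(b) it lowers $\dim S$ each time, so it stops after at most $n$ iterations. At that point the windows containing $s$ form a non-empty family defined over the real algebraic numbers, and Theorem~\ref{thm:collins} finds one. In the interior case, the chosen cube lies in $S$ and so is a window. In all cases, $B$ is now a window containing $s$ for a subset of the input set.

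We show $B_i\subseteq C_i\subseteq U_i$ by induction on $i$, with $C_i$ an open cell. For $i=0$ all three sets are $\R^0$. For $i\ge1$, the functions $l_i<u_i$ are continuous on $U_{i-1}\supseteq C_{i-1}$, so $C_i$ is an open cell. Lemma~\ref{lem:sector} gives
\[
B_i\subseteq U_{i-1}\times(l_i,u_i)\subseteq U_i.
\]
The base $B_{i-1}$ of $B_i$ lies in $C_{i-1}$, so $B_i\subseteq C_i\subseteq U_i$.

By Lemma~\ref{lem:section}, the output is therefore a cell $R$ with $S\cap B\subseteq R\subseteq S$, where $S$ and $B$ denote the set and the window just before $\tau$ is applied. This proves the first claim and (i).

For (ii), if $s$ is an interior point then $R$ contains the open cube of radius $\rad_s(S)$ around $s$. Otherwise both radii are $0$. Under the hypothesis of (iii), Lemma~\ref{lem:exist}(a) shows that the while loop does not change $S$. So $R$ contains the neighbourhood $S\cap B$ of $s$ in $S$.

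For (v), choosing the window takes $O(n)$ steps, and so does computing $T$ and $U$. Each of the at most $n$ calls to Algorithm~\ref{alg:sector} takes $O(n)$ steps, by Lemmas~\ref{lem:pieces} and~\ref{lem:sector}. Finding the type, the trace or a signature of the given box means deciding sentences in $O(n)$ variables, with one variable for each algebraic endpoint. In total there are $O(n^2)$ steps, which take time $H^{2^{O(n^3)}}$.

For (iv), the output depends on $s$ and $B$ only through a sequence of at most $n+3$ choices: the number of iterations of the while loop, the type, the trace, and the $m$ signatures. Given $S$ and the earlier choices, all possibilities for the next choice can be listed in $O(n^2)$ steps that do not involve $s$ or $B$. So each choice has at most $H^{2^{O(n^3)}}$ possibilities. A product of $n+3$ such bounds has the same form.

Finally, $P$ has at most $H^{2^{O(n)}}$ sign sets, since each is a union of cells of one CAD.
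\end{proof}

\subsection{Consequences}

Algebraic endpoints were needed only to make the choices computable. The correctness and counting arguments apply equally to boxes with arbitrary real endpoints. This gives the following.

\begin{corollary}\label{cor:cover}
Let $U\subseteq\R^n$ be an open set given by a quantifier-free formula of size at most $H$. There are at most $H^{2^{O(n^3)}}$ open cells in $U$ such that every open box in $U$ is contained in one of them. If $U$ is bounded, all their bounds are real-valued.
\end{corollary}

For semi-algebraic sets this strengthens Wilkie's theorem from points to boxes. It also gives \eqref{eq:regular} with $C=1$ for the maximum norm, using cells in the given coordinates.

The next consequence bounds the effort a search can spend away from the varieties. The bound is independent of the number and the degrees of the polynomials.

\begin{corollary}
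Fix $P$. Run Algorithm~\ref{alg:cell}, with no supplied window, on the sign sets of a sequence of samples. Suppose that each sample lies outside all cells returned earlier. Then the sequence is finite. Moreover, for every $\delta>0$, at most $(1+\lfloor1/\delta\rfloor)^n$ of the samples lie in $[0,1]^n$ at distance at least $\delta$ from all zeros of the polynomials in $P$.
\end{corollary}

\begin{proof}
The returned cells are pairwise different, so the sequence is finite by Theorem~\ref{thm:main}(iv). By Theorem~\ref{thm:main}(ii), the samples being counted are at pairwise distance at least $\delta$. A half-open cube of side $\delta$ contains at most one of them, and $(1+\lfloor1/\delta\rfloor)^n$ such cubes cover $[0,1]^n$.
\end{proof}

\section{Qualitative observations}\label{sec:obs}

\subsection{The need for piecewise bounds}

\begin{proposition}\label{prop:bounds}
Consider a single cell construction in the plane that has finite range and returns an open cell whenever no input polynomial vanishes at the sample.
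\begin{enumerate}
\item[(a)] For $P=\{x_2-x_1,\ x_2+x_1\}$, some output has a bound that is not differentiable.
\item[(b)] For $P=\{x_1x_2-1\}$, some output has a bound that takes both finite and infinite values.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) One open cell is returned for infinitely many of the samples $(0,-1/k)$, $k=1,2,\ldots$. It lies in $\{x_2<-|x_1|\}$. So its upper bound satisfies $u(0)=0$ and $u(x_1)\le-|x_1|$ near $0$. Such a function is not differentiable at $0$.

(b) One open cell is returned for infinitely many of the samples $(0,k)$. Its upper bound satisfies $u(0)=\infty$, and $u(x_1)\le1/x_1$ for small $x_1>0$.
\end{proof}

The cells of \cite{levelwise} are smooth. By (a), no choice of heuristics that keeps their range finite can achieve Theorem~\ref{thm:main}(ii), even up to a positive factor. Part (b) is an instance of the known need for boundedness in Wilkie's theorem.

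\subsection{Other shapes than boxes}

Both negative results below use only the fact that a cell meets each line parallel to the last axis in an interval.

\begin{proposition}
\begin{enumerate}
\item[(a)] Let $U=\{(x_1-x_3)^2+(x_2-x_3)^2>0\}\subseteq\R^3$. No finite family of cells in $U$ has, for each $s\in U$, a member that contains all open boxes $B$ with $s\in B\subseteq U$.
\item[(b)] Let $U=\{(x_2-x_1^2)^2+x_3^2>0\}\subseteq\R^3$. No finite family of cells in $U$ has, for each line segment in $U$, a member that contains it.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) For $z\in(-1,1)$ let $s_z=(2,-2,z)$. For $t\in(-1,1)\setminus\{z\}$, the compact box $[t,2]\times[-2,t]\times\{z\}$ lies in $U$, and hence in an open box in $U$. It contains $s_z$ and $(t,t,z)$. In a finite family, one cell serves both $s_z$ and $s_{z'}$ for some $z<z'$. For $t\in(z,z')$, this cell contains $(t,t,z)$ and $(t,t,z')$. So it contains $(t,t,t)\notin U$, a contradiction.

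(b) We use the standard shift graph argument. For integers $a<b$, consider the segment from $(a,a^2,1)$ to $(b,b^2,-1)$. It meets the plane $x_3=0$ at the midpoint of a chord of the parabola $x_2=x_1^2$, so it lies in $U$. Colour $\{a,b\}$ by a cell containing this segment. If there are finitely many colours, Ramsey's theorem gives $a<b<c$ such that $\{a,b\}$ and $\{b,c\}$ have the same colour. That cell contains $(b,b^2,-1)$ and $(b,b^2,1)$. So it contains $(b,b^2,0)\notin U$, a contradiction.
\end{proof}

The obstruction in (b) disappears if only finitely many directions are allowed. Let $L$ be a finite set of rational linear forms. An \emph{$L$-polytope} is a non-empty bounded set $\{x\mid a_\ell<\ell(x)<b_\ell\text{ for all }\ell\in L\}$ with $a_\ell,b_\ell\in[-\infty,\infty]$.

\begin{proposition}\label{prop:poly}
For every bounded open semi-algebraic set $U\subseteq\R^n$ and every such $L$, there are finitely many open cells in $U$ such that each $L$-polytope in $U$ lies in one of them.
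\end{proposition}

\begin{proof}
After scaling, $U\subseteq(-1,1)^n$. By Fourier--Motzkin elimination, the projection $K'\subseteq\R^{n-1}$ of an $L$-polytope $K$ is an $L'$-polytope. Here $L'$ is finite, depends only on $L$, and may be taken to contain the coordinates. The fibre of $K$ over $r\in K'$ is an interval $(a_K(r),b_K(r))$. Its endpoints are a maximum and a minimum of affine functions, so they are $\Lambda$-Lipschitz with $\Lambda$ depending only on $L$.

Let $\iota=(\ell)_{\ell\in L'}$. This is a linear embedding of $\R^{n-1}$, and each $L'$-polytope is the preimage of a box under $\iota$. Take $\mathcal D$ as in Section~\ref{sec:sectors}. Apply Lemma~\ref{lem:pieces} to the partition formed by the sets $\iota(D)$ and the complement of their union, and pull the pieces back. They satisfy $\bconn$ and $\bnear$ with $L'$-polytopes in place of boxes.

Section~\ref{sec:sectors} now applies to $L$-polytopes with three changes.
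\begin{itemize}
\item To show that the gap index is locally constant and that $\alpha,\beta$ are semicontinuous, use any $y_0$ in the fibre of $K$. It stays in nearby fibres because $K$ is open.
\item Define $g(r)=\sup_K b_K(r)$ and $h(r)=\inf_K a_K(r)$, over all $K$ with signature $\sigma$ and $r\in K'$.
\item In the proof of $g^*\le\beta$, take $O$ and $O'$ within distance $\eta$ of $c$. For $r\in K'\cap O'$ this gives $b_K(r)\le b_K(z)+2\Lambda\eta<\beta(c)+(1+2\Lambda)\eta$.
\end{itemize}
So Lemma~\ref{lem:sector} holds for $L$-polytopes. Induction on $n$, applied to each set $U'$ and to $L'$, finishes the proof.
\end{proof}

For each $\varepsilon>0$, some $L$-polytope lies between the open Euclidean balls of radii $1$ and $1+\varepsilon$ around the origin. So for bounded open semi-algebraic sets, Proposition~\ref{prop:poly} gives \eqref{eq:regular} for the Euclidean distance with $C=1+\varepsilon$.

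\section{Conclusions and future work}\label{sec:concl}

\subsection{Future work}

The exponent $2^{O(n^3)}$ comes from $n$ levels, $O(n)$ rounds per level, and full CADs in every round. We do not know whether $2^{O(n)}$ is possible under the same guarantee. A practical version would have to compute only the pieces that meet the given box. It would also be natural to add piecewise bounds to the proof system of \cite{levelwise}, so that a solver can use them only where a cell would otherwise lose dimension.

\subsection{Conclusion}

A single cell construction with finite range need not return small cells. With continuous piecewise bounds, it can always succeed, contain any prescribed sign-invariant open box around the sample, and attain the optimal radius there. Smooth bounds cannot achieve this. The price in our construction is a larger doubly exponential bound on the running time.

\appendix
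\section{Correctness of the proof system}\label{sec:app}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\begin{lemma}
Rule~\ref{rule:conn} is sound.
\end{lemma}

\begin{proof}
The proof is a Mayer--Vietoris argument, written with finite differences. Given two points of $A_{N+1}\cap Q$, we may replace $Q$ by the smallest box containing them. So let $Q=\prod_j[c_j^1,c_j^2]$ with $c_j^1\le c_j^2$. Put
\[
Q_j^0=(-\infty,c_j^1],\qquad Q_j^1=[c_j^1,c_j^2],\qquad Q_j^2=[c_j^2,\infty),
\]
and let $Q^\lambda=\prod_jQ_j^{\lambda_j}$ for $\lambda\in\{0,1,2\}^N$. Call a label $t\in\{0,1,2\}$ \emph{admissible} for $x_j$ if $x_j\in Q_j^t$. The admissible labels for $x_j$ are consecutive integers. For $e\in\{1,2\}$, both $e-1$ and $e$ are admissible exactly when $x_j=c_j^e$.

An \emph{array} on a set $A$ is a family $f=(f_\lambda)$ of locally constant functions $f_\lambda:A\cap Q^\lambda\to\mathbb Z$. It is \emph{constant} if each $f_\lambda$ is constant. For $J\subseteq[1..N]$ and $e\in\{1,2\}^J$, let
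\[
F_{J,e}=\{x\in\R^N\mid x_j=c_j^{e_j}\text{ for all }j\in J\}.
\]
For $x\in A\cap F_{J,e}$ and a tuple $\mu=(\mu_j)_{j\notin J}$ of labels admissible for $x$, define
\[
\Delta_{J,e}f(x;\mu)=\sum_{K\subseteq J}(-1)^{|K|}f_{(e-\mathbf 1_K,\,\mu)}(x),
\]
where $\mathbf 1_K$ is the indicator vector of $K$. Say that $f$ satisfies $(V_r)$ if all these differences vanish for $|J|=r$. Every array satisfies $(V_{N+1})$, and $(V_0)$ means $f=0$.

\emph{Claim.} Let $k\in[0..N]$ and $r=N-k$. If an array $f$ on $A_k$ satisfies $(V_{r+1})$, then there is a constant array $g$ such that $f-g$ satisfies $(V_r)$ on $A_{k+1}$.

Fix $J$ with $|J|=r$, and fix $e$. Suppose two admissible tuples differ only in one coordinate $j$, where they equal $t$ and $t-1$. Then $x_j=c_j^t$, and the two values of $\Delta_{J,e}f$ differ by a difference for the set $J\cup\{j\}$. That difference is zero by $(V_{r+1})$. Any two admissible tuples are linked by such changes. So $\Delta_{J,e}f(x;\mu)$ does not depend on $\mu$, and it defines a function on $A_k\cap F_{J,e}$.

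This function is continuous on each of the finitely many relatively closed subsets where a given $\mu$ is admissible. These subsets cover $A_k\cap F_{J,e}$, so the function is continuous. By $\sliced(A_{k+1},A_k)$,
\[
A_{k+1}\cap F_{J,e}\subseteq E_J\cap F_{J,e}\subseteq A_k\cap F_{J,e}.
\]
The middle set is a fibre of the cell $E_J$, so it is connected or empty. The function is integer-valued, so it takes a single value $\gamma_{J,e}$ on $A_{k+1}\cap F_{J,e}$. If that set is empty, put $\gamma_{J,e}=0$.

Let $g^{J,e}$ be the constant array whose entry at $\lambda$ is $1$ if $\lambda_j\ge e_j$ for all $j\in J$, and $0$ otherwise. Let $|J'|=r$. If $J'\ne J$, then $g^{J,e}$ does not depend on some coordinate in $J'$, so $\Delta_{J',e'}g^{J,e}=0$. If $J'=J$, the difference factors over $j\in J$, and it equals $1$ for $e'=e$ and $0$ otherwise. Hence $g=\sum_{|J|=r}\sum_e\gamma_{J,e}\,g^{J,e}$ proves the claim.

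Apply the claim for $k=0,\ldots,N$ in turn. It follows that every array on $A_0$ is constant when restricted to $A_{N+1}$. Let $f_{(1,\ldots,1)}$ be the indicator function of a connected component of $A_0\cap Q$, and let all other $f_\lambda$ be zero. This is an array, because $A_0\cap Q$ has finitely many components. So that component contains either all of $A_{N+1}\cap Q$ or none of it.
\end{proof}

\begin{lemma}
Rule~\ref{rule:rank} is sound.
\end{lemma}

\begin{proof}
A smooth cell is a connected analytic submanifold. For each $J$ we have $M\subseteq E_J\subseteq A$, so $\dim E_J=\dim M$. Hence $T_xM=T_xE_J$ for all $x\in M$. The projection $\pi_J$ has constant rank on $E_J$, because the ordering for $E_J$ begins with $J$.
\end{proof}

For the last rule we first show that the signs of a secant are also the signs of a tangent vector. We use the following case of \cite[Theorem~22.6]{rockafellar}. Let $V\subseteq\R^N$ be a linear subspace and $\omega\in\{-1,0,1\}^N$. If no vector in $V$ has sign vector $\omega$, then there is a $\lambda\in V^\perp$ with $\lambda_j\omega_j\ge0$ for all $j$ and $\lambda_j\omega_j>0$ for some $j$. It can be chosen so that its support is inclusion-minimal among the non-zero vectors of $V^\perp$.

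\begin{lemma}\label{lem:secant}
Assume $\crank(M)$. Let $w,z\in M$, and let $Q$ be the smallest box containing both. If $w$ and $z$ lie in the same connected component of $M\cap Q$, then for every $c\in M$ some $v\in T_cM$ has $\sgn v=\sgn(z-w)$.
\end{lemma}

\begin{proof}
Put $\omega=\sgn(z-w)$, and suppose that there is no such $v$ at $c$. Take $\lambda$ as above for $V=T_cM$. Let $K$ be its support, and choose $j_0$ with $\lambda_{j_0}\omega_{j_0}>0$.

For any index set $K'$, the vectors of $(T_xM)^\perp$ supported in $K'$ form a space of dimension $|K'|-\dim\pi_{K'}(T_xM)$. This does not depend on $x$. By minimality it is $1$ for $K'=K$, and $0$ for every proper subset of $K$. So at each $x\in M$ there is a unique $\lambda(x)\in(T_xM)^\perp$ with support exactly $K$ and $\lambda_{j_0}(x)=\lambda_{j_0}$. It varies continuously with $x$. As $M$ is connected, its signs are those of $\lambda$.

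Let $Y=\{x\in M\cap Q\mid x_K=w_K\}$, a closed subset of $M\cap Q$. We show that $Y$ is also open in $M\cap Q$. Let $x\in Y$. By the constant rank theorem, $\pi_K$ maps a neighbourhood of $x$ in $M$ into a smooth hypersurface of $\R^K$ whose normal at $w_K$ is $\lambda(x)_K$. Therefore
\[
\sum_{j\in K}\lambda_j(x)(x'_j-w_j)=o(\|x'_K-w_K\|)\qquad\text{as }x'\to x\text{ in }M.
\]
If $x'\in Q$, then $x'_j-w_j$ is zero or has sign $\omega_j$. So the left side equals $\sum_{j\in K}|\lambda_j(x)|\,|x'_j-w_j|$, which is at least $\min_{j\in K}|\lambda_j(x)|\cdot\|x'_K-w_K\|$. Hence $x'_K=w_K$ for all $x'\in M\cap Q$ close to $x$.

Thus $Y$ is open and closed in $M\cap Q$. It contains $w$. It does not contain $z$, because $\omega_{j_0}\ne0$. This contradicts the hypothesis.
\end{proof}

\begin{lemma}
Rule~\ref{rule:near} is sound.
\end{lemma}

\begin{proof}
Suppose that $\bnear(M'',M)$ fails for $c\in M''$ and an open set $O\ni c$. Then there are boxes $Q_\nu$ disjoint from $M\cap O$, points $z^\nu\in M''\cap Q_\nu$, and points $p^\nu\in Q_\nu$ with $p^\nu\to c$.

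After passing to a subsequence, there are $J\subseteq[1..N]$, $\eta>0$ and signs $\omega_j=\pm1$ for $j\notin J$ such that
\[
z^\nu_J\to c_J\qquad\text{and}\qquad\omega_j(z^\nu_j-c_j)\ge\eta\quad\text{for all }j\notin J\text{ and all }\nu.
\]
Put $\omega_j=0$ for $j\in J$.

Take the cell $E_J$ with $M''\subseteq E_J\subseteq M'$. The map $\pi_J:E_J\to\pi_J(E_J)$ is open, and $z^\nu_J\to c_J$ in its image. So there are points $w^\nu\in E_J$ with $w^\nu_J=z^\nu_J$ and $w^\nu\to c$. For large $\nu$ we have $\sgn(z^\nu-w^\nu)=\omega$. Both points lie in $M'$. By $\bconn(M',M)$ and Lemma~\ref{lem:secant}, some $v\in T_cM$ has $\sgn v=\omega$. In particular $v_J=0$.

By the constant rank theorem, $M$ has a local parametrization $\psi$ with $\psi(0)=c$ such that $\pi_J\circ\psi$ is invariant under small translations along the kernel of its derivative at $0$. Write $v=d\psi_0(\bar v)$. Then $\bar v$ lies in that kernel. Fix $t>0$ so small that $y=\psi(t\bar v)$ lies in $O$ and satisfies
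\[
0<\omega_j(y_j-c_j)<\eta\qquad\text{for all }j\notin J.
\]
For large $\nu$ put $y^\nu=\psi(\psi^{-1}(w^\nu)+t\bar v)$. Then $y^\nu\to y$, so $y^\nu\in M\cap O$ for large $\nu$. Moreover $y^\nu_J=w^\nu_J=z^\nu_J$. For $j\notin J$ and large $\nu$, the coordinate $y^\nu_j$ lies between $p^\nu_j$ and $z^\nu_j$. Since $Q_\nu$ is a box containing $p^\nu$ and $z^\nu$, it contains $y^\nu$. This contradicts the choice of $Q_\nu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:insert}]
We use the classical Lipschitz regularizations. For $\kappa>0$ and $x\in X$ let
\[
g_\kappa(x)=\sup_{z\in X}\big(g(z)-\kappa\|x-z\|\big)+\frac1\kappa,\qquad
\beta_\kappa(x)=\inf_{z\in X}\big(\beta(z)+\kappa\|x-z\|\big)-\frac1\kappa.
\]
Both are Lipschitz in $x$. For fixed $x$, the first is convex and decreasing in $\kappa$, and the second is concave and increasing. In particular both are continuous in $\kappa$. Semicontinuity and boundedness give $g_\kappa(x)\to g(x)$ and $\beta_\kappa(x)\to\beta(x)$ as $\kappa\to\infty$. For $\kappa\le1/2$ we have $g_\kappa(x)>\beta_\kappa(x)$. Put
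\[
u=\sup_{\kappa>0}\min(g_\kappa,\beta_\kappa),\qquad \tilde u=\inf_{\kappa>0}\max(g_\kappa,\beta_\kappa).
\]
Then $u$ is lower semicontinuous and $\tilde u$ is upper semicontinuous.

Fix $x$. Suppose that $g_\kappa(x)=\beta_\kappa(x)$ for some $\kappa$. By monotonicity, $u(x)$ and $\tilde u(x)$ both equal this common value, and it lies in $[g(x),\beta(x)]$. Otherwise $g_\kappa(x)>\beta_\kappa(x)$ for all $\kappa$. Then $u(x)=\beta(x)$, $\tilde u(x)=g(x)$ and $g(x)\ge\beta(x)$, so all four values agree.

Hence $u=\tilde u$ is continuous and $g\le u\le\beta$. Its definition is a first-order formula in $O(N+1)$ variables, so $u$ is semi-algebraic and can be computed in one step.
\end{proof}

\end{document}
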